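# How the optimal cost of regime switching production planning can depend on the switching speed

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the scalar linear quadratic production planning problem with regime switching for which Ding, Li, Lv and Zhang observed numerically that the value function is monotone in the switching rate. We determine how much of this monotonicity holds in general. The generator is multiplied by a *speed* $s$, and all coefficients except the discount factor may depend on the regime.

First, for an irreducible chain with $m\ge2$ regimes, $s^{1+\sqrt m}$ times the long-run average optimal cost is non-decreasing, and the exponent is *optimal*. For the discounted value, the optimal exponent lies between $2+\sqrt m$ and $2+\sqrt{m+1}$. Then, with no bound on the number of regimes or on the cost weights, we identify *all* pointwise limits of the optimal cost as a function of $s$, for both criteria. Symmetric generators suffice to produce every limit. As applications, we obtain sharp inequalities between the costs at three speeds, and we show that the costs at finitely many given speeds can be ranked in any order.

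## 1 Introduction

Production planning with quadratic costs is a classical control problem; see Thompson and Sethi [13], Bensoussan et al. [2] and Fleming et al. [6]. When the coefficients are driven by a Markov chain, it leads to coupled algebraic Riccati equations (AREs for short); see Ji and Chizeck [8].

Ding et al. [5] solved such a problem explicitly by their infinite horizon maximum principle and tested the monotonicity of the value function in four parameters. Three are easy to understand in general: the value decreases with the discount factor, increases with the volatilities, and is a convex quadratic function of the demand rates. The fourth is the switching rate. In their two-regime experiment, the two values move monotonically towards each other as this rate grows. No theorem is claimed there, and we ask what the best theorem is.

The closest result we know is due to Covei [4]. For a model with zero targets, he differentiated the ARE with respect to a single transition rate, proved monotonicity of the feedback gains for two regimes, and found the fast switching limit. He also observed numerically that the constant term of the value need not be monotone in a single rate.

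In queueing theory, monotonicity in the speed is a conjecture of Ross [11]. Chang et al. [3] proved it under additional assumptions, and Shmalo [12] gave counterexamples with arbitrarily many reversals. Lawley et al. [9] found repeated changes of stability with the speed for switched linear equations. Our aim is to find the restrictions that remain once monotonicity fails. Lehrer et al. [10] answered a question of this kind for finite Markov decision processes, with the discount factor as the variable.

Write $v(s)$ for the discounted value at speed $s$. For an irreducible chain, write $\bar v(s)$ for the long-run average cost. We make three contributions.

(i) With $m\ge2$ regimes, multiplying the speed by $L>1$ changes $\bar v$ by a factor of at most
$$K_m(L)=\tfrac14\Big(\sqrt m\,(L-1)+\sqrt{m(L-1)^2+4L}\Big)^2. \tag{1.1}$$
The cost can fall by any smaller factor. For $v$, the supremum of the factor by which the cost can fall lies between $LK_m(L)$ and $LK_{m+1}(L)$.

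(ii) When $m$ is unrestricted, the pointwise limits of the curves $v$ are exactly the functions $s^{-3}p_s(s)$, where $p_s(\cdot)$ is a non-negative polynomial of degree at most two that is pointwise non-decreasing in the index $s$.

(iii) When $m$ is unrestricted, the pointwise limits of the curves $\bar v$ form the closed convex cone generated by $p(s)/(s^2+\omega)$. Here $\omega\ge0$, and $p$ has degree at most two and is non-negative on $[0,\infty)$.

The upper bounds in (i) use the idea behind the theorem of Aldous and Shepp [1] that the Erlang law is the least variable phase-type law of a given order. We apply it to an auxiliary chain built from the ARE. The examples are assembled from elementary pieces, as in Foster's synthesis of electrical networks [7].

Section 2 sets up the problem, and Section 3 derives the structural results behind the upper bounds. Section 4 constructs the models. Section 5 states and proves the main theorems, and Section 6 lists what remains open.

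## 2 Problem formulation

A *model* consists of a generator $Q=(q_{ij})$ on a set $\mathcal M$ of $m$ regimes and positive constants $N_i,R_i,c_i,h_i,\theta_i,\sigma_i$ for $i\in\mathcal M$. It is called irreducible or symmetric if $Q$ is. For $s>0$, let $\alpha$ be a Markov chain with generator $sQ$, and let $W$ be an independent Brownian motion. The inventory satisfies
$$dX_t=(u_t-\theta_{\alpha_t})\,dt+\sigma_{\alpha_t}dW_t,\qquad X_0=x,\quad\alpha_0=i.$$
Given $r>0$, the value function is
$$v(s;x,i)=\inf_u\frac12\mathbb E\int_0^\infty e^{-rt}\Big[N_{\alpha_t}(X_t-c_{\alpha_t})^2+R_{\alpha_t}(u_t-h_{\alpha_t})^2\Big]dt.$$
The infimum is over progressively measurable $u$ with $\mathbb E\int_0^\infty e^{-rt}u_t^2dt<\infty$. We write $v(s)$ when $(x,i)$ is fixed.

Put $\beta_i=1/R_i$ and $\delta_i=h_i-\theta_i$, so that $\delta_i$ can be any real number. By [5, Lemma 5.1 and Theorem 5.2],
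$$U_i(s,x):=2v(s;x,i)=\varphi_ix^2+2\psi_ix+\chi_i,$$
where $\varphi\ge0$ and
$$\beta_i\varphi_i^2+r\varphi_i-s(Q\varphi)_i=N_i, \tag{2.1}$$
$$(r+\beta_i\varphi_i)\psi_i-s(Q\psi)_i=\delta_i\varphi_i-N_ic_i, \tag{2.2}$$
$$r\chi_i-s(Q\chi)_i=g_i:=N_ic_i^2+\sigma_i^2\varphi_i+2\delta_i\psi_i-\beta_i\psi_i^2. \tag{2.3}$$
With primes denoting derivatives in $x$, these equations say that
$$rU_i=N_i(x-c_i)^2+\delta_iU_i'-\frac{\beta_i}4(U_i')^2+\frac{\sigma_i^2}2U_i''+s(QU)_i. \tag{2.4}$$
The proof in [5] completes a square and does not use the signs of $c_i$ and $\sigma_i$. We may therefore use these formulas for arbitrary real $c_i$ and $\sigma_i$.

**Lemma 2.1.** *Suppose that either $r>0$ and all $N_i,\beta_i\ge0$, or $r\ge0$ and all $N_i,\beta_i>0$. Then (2.1)–(2.2) has a unique solution with $\varphi\ge0$. On each of these two sets of data, the solution is continuous in all the data, including $r$ and $Q$. Moreover, $\varphi_i>0$ if $N_i>0$.*

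*Proof.* See Appendix A. ∎

If $Q$ is irreducible with stationary law $\pi$, then every row of $r(r-sQ)^{-1}$ tends to $\pi$ as $r\downarrow0$. We can thus define the *long-run average cost*
$$\bar v(s)=\lim_{r\downarrow0}r\,v(s;x,i)=\frac12\sum_j\pi_jg_j, \tag{2.5}$$
where $g$ is computed at $r=0$.

All closures below refer to pointwise convergence. Thus a function lies in the closure of a class if it can be approximated by members of the class on every finite set.

Let $\mathcal P$ be the set of polynomials of degree at most two that are non-negative on $\mathbb R$. Let $\mathcal P_+$ be the set of those that are non-negative on $[0,\infty)$, and put
$$\Theta=\{p\in\mathcal P_+:p(1)+p(2)+p(3)=1\}\times[0,1].$$
The set $\Theta$ is compact.

**Definition 2.2.** The cone $\mathcal D$ consists of the functions
$$V(s)=s^{-3}p_s(s),\qquad s>0,$$
where $p_a\in\mathcal P$ and $p_b-p_a\in\mathcal P$ for all $0<a<b$. The cone $\mathcal E$ consists of the functions
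$$V(s)=\int_\Theta\frac{p(s)}{(1-t)s^2+t}\,\mu(dp,dt),\qquad s>0,$$
where $\mu$ is a finite non-negative measure.

## 3 Structure of the value function

### 3.1 A spectral representation

**Lemma 3.1.** *Fix a model, $r$, $x$ and $i$. For $y\in\mathbb R$, let $s^{-3}p_s(y)$ be the value at speed $s$ after $x$ and all the $c_j$ are multiplied by $y/s$. If the model is irreducible, let $s^{-2}\bar p_s(y)$ be the average cost after the same change.*

*(i) The functions $p_s$ and $\bar p_s$ belong to $\mathcal P$. Their terms of degree two are the corresponding functions for the data with $\delta=\sigma=0$.*

*(ii) For $L>1$, we have $p_s\le p_{Ls}$ on $\mathbb R$. In particular, $v\in\mathcal D$.*

*(iii) We have $\bar p_s=\bar p_s^{\,0}+b_s$, where $\bar p_s^{\,0}$ corresponds to $\sigma=0$ and $b_s\ge0$ is a constant. For $L>1$,*
$$\bar p_s\le\bar p_{Ls}\le L^2\bar p_s^{\,0}+L^3b_s.$$

*(iv) We have $\bar v\in\mathcal E$.*

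*Proof.* Let $\hat\alpha$ be the chain at speed one, and let $\hat W$ be an independent Brownian motion. For $\rho>0$, let $\mathcal H_\rho$ be the Hilbert space of progressively measurable processes with $\|w\|^2=\mathbb E\int_0^\infty e^{-\rho\tau}w_\tau^2d\tau<\infty$. For $\zeta,\nu>0$, define
$$F(\rho,\zeta,\nu;y)=\inf_{w\in\mathcal H_\rho}\frac12\mathbb E\int_0^\infty e^{-\rho\tau}\Big[N_{\hat\alpha_\tau}(\xi_\tau-yc_{\hat\alpha_\tau})^2+\zeta R_{\hat\alpha_\tau}w_\tau^2\Big]d\tau,$$
where $\xi_0=yx$ and $d\xi_\tau=(w_\tau+\delta_{\hat\alpha_\tau})d\tau+\sqrt\nu\,\sigma_{\hat\alpha_\tau}d\hat W_\tau$. The substitution
$$\tau=st,\qquad \xi_\tau=sX_t,\qquad w_\tau=u_t-h_{\alpha_t},\qquad \hat W_\tau=\sqrt s\,W_t$$
gives
$$p_s(y)=F(r/s,s^2,s;y),\qquad \bar p_s(y)=\lim_{\rho\downarrow0}\rho F(\rho,s^2,s;y). \tag{3.1}$$

By Young's convolution inequality, the operator
$$(Tw)_\tau=N_{\hat\alpha_\tau}^{1/2}\int_0^\tau R_{\hat\alpha_t}^{-1/2}w_t\,dt$$
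is bounded on $\mathcal H_\rho$. Let $\eta_0,\eta_1,\eta_2$ be $N_{\hat\alpha_\tau}^{1/2}$ times
$$\int_0^\tau\delta_{\hat\alpha_t}dt,\qquad x-c_{\hat\alpha_\tau},\qquad \int_0^\tau\sigma_{\hat\alpha_t}d\hat W_t,$$
respectively. With $\eta=\eta_0+y\eta_1+\sqrt\nu\,\eta_2$, we have
$$2F=\inf_w\big(\|Tw+\eta\|^2+\zeta\|w\|^2\big)=\zeta\langle\eta,(\zeta+TT^*)^{-1}\eta\rangle.$$
Replacing $\hat W$ by $-\hat W$ changes the sign of $\eta_2$ but leaves $F$ unchanged. So the cross terms involving $\eta_2$ vanish. If $\Pi$ is the spectral measure of $TT^*$, then
$$F=\frac12\int_{[0,\infty)}\frac{\zeta}{\zeta+\omega}\Big[\|\Pi(d\omega)(\eta_0+y\eta_1)\|^2+\nu\|\Pi(d\omega)\eta_2\|^2\Big]. \tag{3.2}$$

Together with (3.1), this proves (i). It also proves (iii), because replacing $\zeta$ by $L^2\zeta$ multiplies $\zeta/(\zeta+\omega)$ by a number in $[1,L^2]$.

By (3.2), $F$ is non-decreasing in $\zeta$ and $\nu$. Lowering $\rho$ raises the cost of every control and shrinks $\mathcal H_\rho$, so $F$ is non-increasing in $\rho$. This proves (ii).

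A measure representing $V\in\mathcal E$ has mass at most $9(V(1)+V(2)+V(3))$. Hence $\mathcal E$ is closed, by weak compactness. Approximating (3.2) by Riemann sums shows that $s\mapsto\rho s^{-2}F(\rho,s^2,s;s)$ is a limit of finite sums of functions $p(s)/(s^2+\omega)$ with $p\in\mathcal P_+$. It therefore lies in $\mathcal E$. Letting $\rho\downarrow0$ gives (iv). ∎

### 3.2 A least-variability inequality

Producing at the preferred rate $h_i$ makes the inventory drift at rate $\delta_i$. This drift may carry the inventory from one target to the next and so reduce the cost. The following lemma limits the reduction, whatever the weights and the transition rates.

**Lemma 3.2.** *Let $N_i,R_i>0$, and let $c_i,\delta_i,\sigma_i$ be real. Let the superscript $\circ$ refer to the same data with $\delta=\sigma=0$. Then $v^\circ\le(m+1)v$. If $Q$ is irreducible, then $\bar v^\circ\le m\bar v$.*

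*Proof.* We absorb $s$ into $Q$. Since $(r-Q)^{-1}$ has non-negative entries, (2.3) shows that noise only increases the cost. So we may assume $\sigma=0$.

Write $U_i(x)=\varphi_i(x-z_i)^2+\kappa_i$. Evaluating (2.4) and its derivative at $x=z_i$ gives
$$((r-Q)\kappa)_i=e_i:=N_i(c_i-z_i)^2+\sum_{j\ne i}q_{ij}\varphi_j(z_j-z_i)^2, \tag{3.3}$$
$$N_i(c_i-z_i)+\sum_{j\ne i}q_{ij}\varphi_j(z_j-z_i)=\delta_i\varphi_i. \tag{3.4}$$

Attach an absorbing state $i^\dagger$ to each regime $i$, and set $z_{i^\dagger}=c_i$. Let $\gamma$ be the chain that jumps from $i$ to $j\ne i$ at rate $q_{ij}\varphi_j/\varphi_i$, and from $i$ to $i^\dagger$ at rate $N_i/\varphi_i>0$. Let $Z$ be the value of $z_\gamma$ at absorption. Neither $\varphi$, nor $\gamma$, nor $Z$ depends on $\delta$.

Let $S_i=\mathbb E_i\sum(\Delta z_\gamma)^2$ be the expected sum of the squared jumps of $z_\gamma$. Conditioning on the first jump yields
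$$\Big(N_i+\sum_{j\ne i}q_{ij}\varphi_j\Big)S_i-\sum_{j\ne i}q_{ij}\varphi_jS_j=e_i.$$
By (2.1), the bracket equals $\beta_i\varphi_i^2+(r-q_{ii})\varphi_i$. With products taken componentwise, we get $e=\beta\varphi^2S+(r-Q)(\varphi S)$. Then (3.3) gives
$$U_i(x)=\varphi_i\big[(x-z_i)^2+S_i\big]+\big[(r-Q)^{-1}(\beta\varphi^2S)\big]_i. \tag{3.5}$$

When $\delta=0$, (3.4) says that $z^\circ_\gamma$ is a bounded martingale. Hence $z_i^\circ=\mathbb E_iZ$ and $S_i^\circ=\operatorname{Var}_iZ$.

Now erase the loops from a path of $\gamma$ started at $i$. At most $m$ jumps remain, each of them a jump of the original path. The increments of $z$ over these jumps sum to $Z-z_i$. By the Cauchy–Schwarz inequality,
$$S_i^\circ\le\mathbb E_i(Z-z_i)^2\le mS_i,$$
$$(x-z_i^\circ)^2+S_i^\circ=\mathbb E_i(Z-x)^2\le(m+1)\big[(x-z_i)^2+S_i\big].$$
Inserting both bounds into (3.5) gives $U_i^\circ\le(m+1)U_i$. Inserting only the first gives
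$$U_i^\circ(x)\le\varphi_i\max_j(c_j-x)^2+mU_i(x).$$
Multiply by $r$ and let $r\downarrow0$. Since $\varphi$ stays bounded, $\bar v^\circ\le m\bar v$. ∎

We will apply Lemma 3.2 through an elementary fact about quadratics.

**Lemma 3.3.** *Let $n>1$, $L>1$, and let $K=K_n(L)$ be given by (1.1). Suppose that $p(y)=Ay^2+2By+C\in\mathcal P$ satisfies $Ay^2\le np(y)$ on $\mathbb R$. Then*
$$p(Ly)\le Kp(y),\qquad L^2p(y)\le Kp(Ly).$$
*If $A,C>0$ and $B=-\sqrt{(1-1/n)AC}$, the second inequality is an equality at some $y>0$.*

*Proof.* The hypothesis gives $B^2\le(1-1/n)AC$. From (1.1), $K\ge L^2$ and $(K-L)^2=nK(L-1)^2$. Hence
$$(K-1)(K-L^2)=(K-L)^2-K(L-1)^2=(1-1/n)(K-L)^2.$$
Consider the polynomials
$$Kp(y)-p(Ly)=(K-L^2)Ay^2+2(K-L)By+(K-1)C,$$
$$Kp(Ly)-L^2p(y)=(K-1)A(Ly)^2+2(K-L)B(Ly)+(K-L^2)C.$$
Both have non-negative leading and constant coefficients and a non-positive discriminant, so both are non-negative. In the stated special case, the second has a positive double root. ∎

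## 4 Construction of models

### 4.1 Elementary operations

A *quadratic family* is a function $H(s,x)=\varphi(s)x^2+2\psi(s)x+\chi(s)$ on $(0,\infty)\times\mathbb R$ with $\varphi\ge0$. Let $N,\beta,\sigma\ge0$, $c>0$ and $\delta\in\mathbb R$. The *step* with data $(N,c,\beta,\delta,\sigma)$ maps $H$ to the quadratic family $\tilde H$ solving
$$s\tilde H=N(x-c)^2+\delta\tilde H'-\frac\beta4(\tilde H')^2+\frac{\sigma^2}2\tilde H''+sH. \tag{4.1}$$
This is the undiscounted version of (2.4) for a regime that is left at rate $s$, with continuation cost $H$.

The coefficient $\tilde\varphi$ is the non-negative root of $\beta\tilde\varphi^2+s\tilde\varphi=N+s\varphi$. The other two coefficients then solve non-singular linear equations. So $\tilde H$ is unique, and it is continuous in $H$ and in the data.

**Lemma 4.1.** *A closed class of quadratic families that is stable under all steps is stable under the following operations:*

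*(a) adding $(x-c)^2/s$ with $c>0$, or adding $\sigma^2\varphi(s)/s$;*

*(b) replacing $H(s,x)$ by $H(s,x+\delta/s)$;*

*(c) when $H=\varphi(x-z)^2+\kappa$ with $\varphi>0$, replacing $\varphi$ by $(1/\varphi+\omega/s)^{-1}$ for $\omega\ge0$, or replacing $H$ by $\min_xH$.*

*Proof.* The operations in (a) are steps.

For (b), the step with $N=\beta=\sigma=0$ gives
$$\tilde H=H+\frac\delta sH'+\frac{\delta^2}{s^2}H''=\mathbb E\,H(s,x+\delta\tau/s), \tag{4.2}$$
where $\tau$ is exponential with mean one. Apply it $n$ times with $\delta/n$ in place of $\delta$. The resulting random shift converges to $\delta/s$ in $L^2$.

For (c), the step with $N=\delta=\sigma=0$ keeps $z$ and $\kappa$. It satisfies
$$\frac1{\tilde\varphi}-\frac1\varphi=\frac{\beta}{s+\beta\tilde\varphi},\qquad 0<\tilde\varphi\le\varphi.$$
After $n$ such steps with $\beta=\omega/n$, the reciprocal $1/\varphi$ has increased by $\omega/s+O(1/n)$. Let $n\to\infty$. Letting $\omega\to\infty$ afterwards gives $\kappa=\min_xH$. ∎

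### 4.2 Realization by Markov chains

In a *degenerate model*, we allow $N_i,\beta_i,\sigma_i$ to vanish and define $U_i$ by (2.1)–(2.3). By Lemma 2.1, such a $U_i$ is a limit of the functions $U_i$ of models with the same generator.

Fix $r>0$. Let $\mathcal U$ be the closure of the set of functions $U_i$ of degenerate models whose transition graph is a tree directed away from the root $i$.

**Lemma 4.2.** *The class $\mathcal U$ is a convex cone containing $0$. It is stable under steps and under multiplication by $s/(1+s)$. A family obtained from $0$ by $n$ steps is a limit of functions $U_i$ of models with $n+1$ regimes.*

*Proof.* A single regime with $N=0$ gives $0$. Replacing $(N,\beta)$ by $(aN,\beta/a)$ in every regime multiplies $U$ by $a>0$.

Add a new root with data $(\lambda N,c,\lambda\beta,\lambda\delta,\sqrt\lambda\,\sigma)$ that jumps to the old root at rate $\lambda$. The old equations do not change. After division by $\lambda$, equation (2.4) at the new root is (4.1) with $s+r/\lambda$ in place of $s$ on the left. Letting $\lambda\to\infty$ realizes the step with one extra regime. This also proves the last assertion.

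Next take a new root with $N=\beta=\delta=\sigma=0$. If it jumps to the old root at rate $r$, then $U$ is multiplied by $s/(1+s)$. If it jumps at rate $\lambda$ to each of the roots of two trees, we get $\lambda s/(r+2\lambda s)$ times the sum of their functions. This factor tends to $1/2$.

All these operations are continuous, so stability passes to the closure. ∎

The average cost needs a recurrent chain. We use rare excursions, with weights that compensate for their rarity.

**Lemma 4.3.** *Let $H$ be obtained from $0$ by $n\ge1$ steps, and let $c_0>0$. Then $s\mapsto\frac12sH(s,c_0)$ is a limit of curves $\bar v$ of models with $n+1$ regimes. Their chains can be taken to be irreducible birth–death chains with rational rates.*

*Proof.* See Appendix B. ∎

**Lemma 4.4.** *For an irreducible reversible model with rational stationary law, there is an irreducible symmetric model with the same value functions.*

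*Proof.* We may assume $m\ge2$. Take positive integers $n_i$ proportional to $\pi_i$, and replace regime $i$ by $n_i$ copies with the same data. For $j\ne i$, let each copy of $i$ jump to each copy of $j$ at rate $q_{ij}/n_j$.

The new generator is irreducible, and it is symmetric because $n_iq_{ij}=n_jq_{ji}$. It acts as $Q$ on vectors that are constant over the copies of each regime. So the solution of (2.1)–(2.3) is unchanged. ∎

## 5 Dependence on the switching speed

### 5.1 A fixed number of regimes

**Theorem 5.1.** *Let $m\ge2$, $s>0$ and $L>1$.*

*(i) Every irreducible model with $m$ regimes satisfies*
$$K_m(L)^{-1}\le\frac{\bar v(s)}{\bar v(Ls)}\le K_m(L).$$
*The supremum of this ratio over such models equals $K_m(L)$.*

*(ii) Fix $r>0$ and $x\in\mathbb R$. Over all models with $m$ regimes and all initial regimes,*
$$LK_m(L)\le\sup\frac{v(s;x,i)}{v(Ls;x,i)}\le LK_{m+1}(L).$$

*(iii) The least $a$ for which $s\mapsto s^a\bar v(s)$ is non-decreasing in every irreducible model with $m$ regimes is $1+\sqrt m$. The least $a$ for which $s\mapsto s^av(s)$ is non-decreasing in every model with $m$ regimes lies in $[2+\sqrt m,\ 2+\sqrt{m+1}]$.*

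*Proof.* **Upper bounds.** By Lemmas 3.1(i) and 3.2, every $p_s$ satisfies the hypothesis of Lemma 3.3 with $n=m+1$. Every $\bar p_s$ and $\bar p_s^{\,0}$ satisfies it with $n=m$. Lemma 3.1(ii)–(iii) then gives
$$s^3v(s)=p_s(s)\le p_{Ls}(s)\le L^{-2}K_{m+1}(L)\,p_{Ls}(Ls)=LK_{m+1}(L)\,s^3v(Ls),$$
$$s^2\bar v(s)=\bar p_s(s)\le\bar p_{Ls}(s)\le L^{-2}K_m(L)\,\bar p_{Ls}(Ls)=K_m(L)\,s^2\bar v(Ls).$$
Since $L\le K_m(L)$, we also have
$$s^2\bar v(Ls)=L^{-2}\bar p_{Ls}(Ls)\le\bar p_s^{\,0}(Ls)+Lb_s\le K_m(L)\,\bar p_s(s)=K_m(L)\,s^2\bar v(s).$$

**Examples.** Take $c>\max(x,0)$ and $\delta>0$, and put $b=c-x$. Apply to $0$ the step $(1,c,0,\delta,0)$ and then $m-2$ steps $(0,c,0,\delta,0)$. Let $\Sigma$ be a sum of $m-1$ independent exponential variables with mean one. By (4.2), the result satisfies
$$s^3H(s,x)=\mathbb E(\delta\Sigma-bs)^2=b^2s^2-2(m-1)b\delta s+m(m-1)\delta^2=:p(s).$$
This is the equality case of Lemma 3.3 with $n=m$. The point of equality is proportional to $\delta$, so we can choose $\delta$ to place it at the given speed. Thus $L^2p(s)=K_m(L)p(Ls)>0$.

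By Lemma 4.2, $p(s)/(2s^3)$ is a limit of value curves with $m$ regimes. By Lemma 4.3, with $x=c_0=1$, the function $p(s)/(2s^2)$ is a limit of average cost curves with $m$ regimes. This completes (i) and (ii).

**Exponents.** As $L\downarrow1$,
$$K_n(L)=1+(1+\sqrt n)(L-1)+O((L-1)^2).$$
Hence $K_n(L^{1/k})^k\to L^{1+\sqrt n}$. Applying the upper bounds $k$ times with ratio $L^{1/k}$ gives the asserted monotonicity.

Conversely, if the exponent $a$ always works, then $K_m(L)\le L^a$ in the average case and $LK_m(L)\le L^a$ in the discounted case. Let $L\downarrow1$. ∎

**Remark 5.2.** The growth of the discounted value has no bound with an exponent of order $\sqrt m$. Start from one regime with $N=r$, $\beta=\delta=\sigma=0$ and $c\neq x$. The construction in Lemma 4.2 gives $U=(s/(1+s))^{m-1}(x-c)^2$ as a limit with $m$ regimes. This grows like $s^{m-1}$ near $s=0$.

### 5.2 An arbitrary number of regimes

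**Lemma 5.3.** *Let $\mathcal C\subset\mathcal D$, and let $V$ be a real function in the closure of $\mathcal C$. Then $V\in\mathcal D$, and some sequence in $\mathcal C$ converges pointwise to $V$. The convergence is locally uniform if $V$ is continuous.*

*Proof.* See Appendix C. ∎

**Theorem 5.4.** *Fix $r>0$ and $x\in\mathbb R$. A function $V:(0,\infty)\to\mathbb R$ is the pointwise limit of a sequence of curves $v(\cdot\,;x,i)$ if and only if $V\in\mathcal D$. The models can be chosen irreducible and symmetric. If $V$ is continuous, the convergence can be made locally uniform.*

*Proof.* Necessity follows from Lemmas 3.1(ii) and 5.3. We prove sufficiency in three steps.

*Step 1.* Let $a>0$ and $b,\delta\in\mathbb R$. Choose $c,c'>0$ with $c'-c=b$, and put
$$k_n(s)=\Big(\frac{s(1+a)}{a(1+s)}\Big)^n.$$
Start from $(x-c)^2/s\in\mathcal U$. Multiply it by $k_n$, shift $x$ by $\delta/s$, add $(x-c')^2/s$, and minimize over $x$. By Lemmas 4.1 and 4.2, $\mathcal U$ contains the result,
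$$\frac1s\min_x\Big[k_n(s)(x+\delta/s-c)^2+(x-c')^2\Big]=\frac{k_n(s)}{1+k_n(s)}\cdot\frac{(bs+\delta)^2}{s^3}.$$
Let $n\to\infty$. Then $\mathcal U$ contains a function that equals $s^{-3}(bs+\delta)^2$ for $s>a$ and vanishes for $s<a$.

*Step 2.* Let $V(s)=s^{-3}p_s(s)\in\mathcal D$, and let $0<s_1<\dots<s_k$. Put $s_0=0$ and $p_0=0$. Each difference $p_{s_j}-p_{s_{j-1}}$ lies in $\mathcal P$, so it is a sum of two squares of affine functions.

Apply Step 1 to these squares with $a\in(s_{j-1},s_j)$, and add the results over $j$. The sum lies in $\mathcal U$ and agrees with $V$ at every $s_j$. As $\mathcal U$ is a closed cone, $2V\in\mathcal U$.

*Step 3.* Take a degenerate tree model that approximates $2V$ on a given finite set. Perturb it so that all $N_i,\beta_i,\sigma_i$ are positive and each edge has positive rational rates in both directions. By Lemma 2.1, the change in $U$ can be made arbitrarily small on that set.

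The new chain is irreducible and has a rational stationary law. It is reversible because its graph is a tree. Lemma 4.4 makes it symmetric, and Lemma 5.3 supplies the sequence. ∎

**Theorem 5.5.** *A function $V:(0,\infty)\to\mathbb R$ is the pointwise limit of a sequence of curves $\bar v$ of irreducible models if and only if $V\in\mathcal E$. The models can be chosen symmetric, and the convergence can be made locally uniform. Moreover, $\mathcal E\subset\mathcal D$.*

*Proof.* Necessity follows from Lemma 3.1(iv), since $\mathcal E$ is closed. Let $\mathcal A$ be the closure of the set of curves $\bar v$ of irreducible symmetric models.

We first show that $\mathcal A$ is a convex cone. Positive multiples are obtained as in Lemma 4.2. Given two such models with $m_1$ and $m_2$ regimes, join them by one edge with rate $\varepsilon$ in both directions. The stationary law is uniform, and $g$ is continuous at $\varepsilon=0$ by Lemma 2.1. By (2.5), the average cost tends to $(m_1\bar v_1+m_2\bar v_2)/(m_1+m_2)$.

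Next apply Lemma 4.1 to the closure of the set of families obtained from $0$ by finitely many steps. Start from $(x-c)^2/s$. Operation (c) changes its leading coefficient to $s/(s^2+\omega)$. Operation (b) and the second operation in (a) then give a family with
$$sH(s,x)=\frac{((x-c)s+\delta)^2+\sigma^2s}{s^2+\omega}.$$
By Lemmas 4.3 and 4.4, $\mathcal A$ contains
$$\frac{(bs+\delta)^2+\sigma^2s}{s^2+\omega}\qquad\text{for all } b,\delta\in\mathbb R,\quad \sigma,\omega\ge0. \tag{5.1}$$

Every $p=As^2+2Bs+C\in\mathcal P_+$ occurs as a numerator, because
$$p=(\sqrt A\,s-\sqrt C)^2+2(B+\sqrt{AC})s,\qquad B+\sqrt{AC}\ge0.$$
So $\mathcal A$ contains the kernels in Definition 2.2 for $t<1$, and for $t=1$ by a limit. Approximating $\mu$ by finitely supported measures gives $\mathcal E\subset\mathcal A$.

Finally, each $\bar v$ lies in $\mathcal D$ as a limit of the functions $rv$. Lemma 5.3 gives the remaining assertions. ∎

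### 5.3 Sensitivity analysis

Monotonicity already fails with two regimes and constant weights. Take $q_{12}=q_{21}=1$, $N=R=\sigma\equiv1$, $c=(3,1)$ and $\delta=(-1,1)$. At $r=0$ we have $\varphi\equiv1$ and $\psi_{1,2}=-2\mp2/(1+2s)$. Hence
$$\bar v(s)=1+\frac{4s}{(1+2s)^2},$$
which increases up to $s=1/2$ and then decreases.

With general weights, Theorem 5.1 gives the exact bound on the factor by which doubling the speed changes the average cost:

| $m$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| $K_m(2)=\frac12\big(m+4+\sqrt{m(m+8)}\big)$ | 5.24 | 6.37 | 13.71 | 103.96 |

In the remaining statements, $r$ and $x$ are fixed and $m$ is unrestricted.

**Corollary 5.6.** *Given distinct speeds $s_1,\dots,s_k$, every strict ranking of $\bar v(s_1),\dots,\bar v(s_k)$ occurs in some irreducible symmetric model. The same holds for $v$.*

*Proof.* Both functions $1\pm j/(s^2+j)$ lie in $\mathcal E$. Hence so does $1+\sum_{j=1}^ka_j\,j/(s^2+j)$ whenever $\sum|a_j|\le1$. The Cauchy matrix $(1/(s_l^2+j))_{l,j}$ is invertible, so the values at $s_1,\dots,s_k$ fill a neighbourhood of $(1,\dots,1)$. Apply Theorems 5.4 and 5.5. ∎

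**Corollary 5.7.** *Let $0<s_1<s_2<s_3$ and $V_1,V_2,V_3\ge0$, and put $w_j=(s_j^3V_j)^{1/2}$. Then $(V_1,V_2,V_3)$ is a limit of triples $(v(s_1),v(s_2),v(s_3))$ if and only if*
$$(s_3-s_2)w_1\le(s_3-s_1)w_2+(s_2-s_1)w_3. \tag{5.2}$$
*In particular, the discounted values at two speeds can approximate any non-negative pair.*

*Proof.* For a value curve, write $p_{s_1}=|\ell|^2$ with $\ell:\mathbb R\to\mathbb R^2$ affine. Then $|\ell(s_1)|=w_1$, and $|\ell(s_j)|\le w_j$ for $j=2,3$. The identity
$$(s_3-s_2)\ell(s_1)=(s_3-s_1)\ell(s_2)-(s_2-s_1)\ell(s_3)$$
gives (5.2), which passes to limits.

Conversely, (5.2) provides $t\in[0,1]$ and a real affine $\ell$ with $\ell(s_1)=w_1$, $\ell(s_2)=tw_2$ and $\ell(s_3)=-tw_3$. Put $p_s=\ell^2$ for $s<s_2$. At $s=s_2$, add a non-negative multiple of $(y-s_3)^2$ so that $p_{s_2}(s_2)=w_2^2$. At $s=s_3$, add a non-negative constant so that $p_{s_3}(s_3)=w_3^2$. Theorem 5.4 applies. ∎

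**Corollary 5.8.** *For every irreducible model, $s>0$ and $L>1$,*
$$\bar v(s)\le\frac{L+L^{-1}}4\big[\bar v(s/L)+\bar v(Ls)\big],$$
*and the constant is optimal. For $v$, such an inequality fails with every constant that is independent of the model.*

*Proof.* By Theorem 5.5, (5.1) and scaling, it suffices to take $s=1$ and check two kinds of functions.

Let $f(y)=\ell(y)^2/(y^2+\omega)$ with $\ell$ affine. Applying the Cauchy–Schwarz inequality to $(L+1)\ell(1)=L\ell(1/L)+\ell(L)$ gives
$$f(1)\le\frac{1+L^2}{(1+L)^2}\big[f(1/L)+f(L)\big].$$
This suffices because $(1+L)^2\ge4L$.

Let $f(y)=y/(y^2+\omega)$. Then $1/f(1/L)+1/f(L)=(L+L^{-1})/f(1)$. The claim follows by comparing harmonic and arithmetic means, with equality for $\omega=1$.

For the last assertion, apply Corollary 5.7 to $(V_1,V_2,V_3)=(0,1,0)$. ∎

**Remark 5.9.** The narrowing of the gap between regimes seen in [5] also fails in general. In Step 3 of Theorem 5.4, join two trees by an edge with small rates. Their two roots then approximate any two members of $\mathcal D$ within one symmetric model. Every non-negative non-decreasing function belongs to $\mathcal D$, with constant polynomials $p_s$. So $v(s;x,1)-v(s;x,2)$ can approximate any prescribed numbers at finitely many speeds.

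## 6 Concluding remarks

The monotonicity in the switching rate observed in [5] holds in general only after multiplying the cost by a power of the speed. The power needed grows like $\sqrt m$. For unrestricted $m$, the cones $\mathcal D$ and $\mathcal E$ describe all the limiting curves, and symmetry of the generator adds no restriction.

Three questions remain open. First, we have not determined the exact discounted exponent within $[2+\sqrt m,2+\sqrt{m+1}]$, nor the exact bound on the increase of $\bar v$ for fixed $m$. Second, Lemma 4.4 enlarges the state space, so symmetric models with exactly $m$ regimes may satisfy better bounds. Third, the extremal examples use weights whose ratios are unbounded, and we do not know the sharp results when those ratios are bounded.

## Appendix A. Proof of Lemma 2.1

In both cases, $y\mapsto\beta_iy^2+ry$ is strictly increasing and unbounded on $[0,\infty)$. Choose $M$ with $\beta_iM^2+rM\ge N_i$ for all $i$. Send $\varphi\in[0,M]^m$ to the vector of non-negative roots $y_i$ of
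$$\beta_iy^2+(r-sq_{ii})y=N_i+s\sum_{j\ne i}q_{ij}\varphi_j.$$
This map is continuous and preserves the cube. Brouwer's theorem gives a solution of (2.1).

Suppose $\varphi$ and $\tilde\varphi$ are non-negative solutions, and $\varphi-\tilde\varphi$ has a positive maximum at $i$. Then $(Q(\varphi-\tilde\varphi))_i\le0$, so the left side of (2.1) is strictly larger for $\varphi$ than for $\tilde\varphi$. This contradiction proves uniqueness.

The bound $M$ can be chosen locally uniformly in the data, so uniqueness implies continuity. If $\varphi_i=0$, then (2.1) forces $N_i\le0$. Finally, the matrix in (2.2) is strictly diagonally dominant, because $r+\beta_i\varphi_i>0$. ∎

## Appendix B. Proof of Lemma 4.3

Write $H=H_1$ and $H_{n+1}=0$, where $H_k$ is obtained from $H_{k+1}$ by the step $(N_k,c_k,\beta_k,\delta_k,\sigma_k)$. By continuity, we may assume $N_k,\beta_k,\sigma_k>0$.

For rational $\varepsilon>0$, take the birth–death chain on $\{0,\dots,n\}$ with $q_{k,k+1}=\varepsilon$ and $q_{k+1,k}=1$. Give regime $k\ge1$ the data
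$$(\varepsilon^{-k}N_k,\ c_k,\ \varepsilon^k\beta_k,\ \delta_k,\ \sigma_k).$$
Give regime $0$ the data $(N_0,c_0,1,0,0)$ with $N_0>0$. The stationary law is $\pi_k=\pi_0\varepsilon^k$, and $\pi_0\to1$ as $\varepsilon\downarrow0$.

Fix $s$, put $r=0$, and write $(\varphi_k,\psi_k,g_k)=\varepsilon^{-k}(\hat\varphi_k,\hat\psi_k,\hat g_k)$. The hatted quantities satisfy (2.1), (2.2) and the formula for $g$ with the unscaled data, provided $Q$ is replaced by the matrix $Q^\varepsilon=(\varepsilon^{k-l}q_{kl})$. The entries of $Q^\varepsilon$ are affine in $\varepsilon$. At $\varepsilon=0$,
$$(Q^0f)_0=f_1,\qquad (Q^0f)_k=f_{k+1}-f_k\quad(1\le k\le n),\qquad f_{n+1}:=0.$$

Thus at $\varepsilon=0$ the equations for $k\ge1$ are those of the steps. They are solved by the coefficients of $H_k=\hat\varphi_kx^2+2\hat\psi_kx+H_k(s,0)$, and
$$\hat g_k=sH_k(s,0)-sH_{k+1}(s,0).$$
The equations for regime $0$ become
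$$\hat\varphi_0^2=N_0+s\hat\varphi_1,\qquad \hat\varphi_0\hat\psi_0=s\hat\psi_1-N_0c_0.$$

All the $\hat\varphi_k$ are positive. The Jacobian of (2.1) and the matrix of (2.2) are triangular with positive diagonal. By the implicit function theorem, this solution extends continuously to small $\varepsilon>0$, with $\hat\varphi>0$. By the uniqueness in Lemma 2.1, it is the solution that enters (2.5). Hence, as $\varepsilon\downarrow0$,
$$2\bar v(s)=\pi_0\sum_{k=0}^n\hat g_k\ \longrightarrow\ sH(s,0)+N_0c_0^2-\frac{(s\hat\psi_1-N_0c_0)^2}{N_0+s\hat\varphi_1}.$$
The limit equals $\min_x[N_0(x-c_0)^2+sH(s,x)]$, which tends to $sH(s,c_0)$ as $N_0\to\infty$. Finally, replacing $\sigma_0=0$ by a small positive number changes (2.5) arbitrarily little. ∎

## Appendix C. Proof of Lemma 5.3

Let $G(s)=s^{-3}p_s(s)\in\mathcal D$. For $a\le y$, we have $0\le p_a(y)\le y^3G(y)$. Interpolation at $b,b+1,b+2$ therefore bounds the coefficients of all $p_a$ with $a\le b$ by
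$$C_b\big(G(b)+G(b+1)+G(b+2)\big), \tag{C.1}$$
where $C_b$ depends only on $b$.

If a net in $\mathcal D$ converges pointwise to $V$, then each $p_a$ is eventually bounded. By Tychonoff's theorem, all the $p_a$ converge along a subnet. Their limits show that $V\in\mathcal D$.

For $a<a'\le b$, we also have
$$a'^3G(a')-a^3G(a)\ge p_a(a')-p_a(a)\ge-C(a'-a),$$
where $C$ depends only on $b$ and the bound (C.1). So $s^3G(s)+Cs$ is non-decreasing on $(0,b]$. In particular, $V$ has at most countably many discontinuities.

Choose $V_n\in\mathcal C$ converging to $V$ at these points and at the positive rationals. For each integer $b$, one constant $C$ serves $V$ and all the $V_n$. Monotone functions that converge on a dense set converge at every continuity point of the limit, and locally uniformly if the limit is continuous. Applying this to $s^3V_n(s)+Cs$ completes the proof. ∎
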